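# LOOPLESS EXACT GENERATORS FOR THE LAWS RELATED TO JACOBI THETA FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give exact random variate generators with bounded worst-case cost in the real-number model, where each elementary function counts as one operation. The exit time of Brownian motion from $[-1,1]$ is obtained from a single uniform random variable by a twelve-line program. We then treat the three infinitely divisible families built on $1/\cosh z$, $z/\sinh z$ and $\tanh z/z$, the noncentral versions of the first two, and all their exponential tilts. The number of operations is bounded by an absolute constant over all parameters, and one uniform suffices if the floor function is allowed. This answers a question of Devroye (2009) in the worst case, and not only in expectation. The constant in this second result is too large for practical use.

**Keywords and phrases.** Random variate generation. One-liner. Acceptance-complement method. Jacobi theta function. Pólya-gamma distribution. Bessel bridge. Worst-case analysis.

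**Mathematics Subject Classifications:** Primary 65C10. Secondary 60E07, 65C05.

## Three families of laws related to Jacobi theta functions

This note is about simulating certain Brownian functionals in a number of steps that is bounded in advance. Throughout, $z=\sqrt{2\lambda}$. The basic example is the time $J^*$ at which standard Brownian motion leaves $[-1,1]$, whose Laplace transform is $1/\cosh z$. More generally, let $L(\lambda)$ be one of

$$
\frac{e^{-\eta z\tanh z}}{(\cosh z)^{\alpha}},\qquad
\left(\frac{z}{\sinh z}\right)^{\alpha}e^{-\eta(z\coth z-1)},\qquad
\left(\frac{\tanh z}{z}\right)^{\alpha}.\tag{1}
$$

We call these the cosh, sinh and tanh families. In the first two, $\alpha,\eta\ge0$ are not both zero, and in the third, $\alpha>0$. For $\eta=0$, they are the laws studied by Biane, Pitman and Yor (2001) and Pitman and Yor (2003). The first is the law of the integral over $[0,1]$ of a squared Bessel process of dimension $2\alpha$ started at $2\eta$. The second is its analogue for the bridge to $0$ (Pitman and Yor, 1982).

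Put $\lambda_0=\pi^2/8$ for the cosh and tanh families, and $\lambda_0=\pi^2/2$ for the sinh family. The exponential tilts of these laws have Laplace transforms

$$
L(\theta+\lambda)/L(\theta),\qquad \theta>-\lambda_0.\tag{2}
$$

Following work of Burq and Jones (2008), Devroye (2009) gave an exact generator for $J^*$ that needs fewer than $1.000702$ proposals on average. It consumes at least three uniforms and has three unbounded loops. He asked for a generator for the powers in (1) that is uniformly fast in $\alpha$.

Polson, Scott and Windle (2013) extended his method to the cosh family with $\alpha=1$, $\eta=0$ and $\theta\ge0$. They reach integer $\alpha$ by summation, at a cost linear in $\alpha$. Windle, Polson and Scott (2014) proposed a method for real $\alpha\ge1$ that depends on a conjectured inequality, and an approximate method for large $\alpha$. For the sinh family with $\eta>0$, which governs Heston's volatility model, Broadie and Kaya (2006) use numerical inversion, and Glasserman and Kim (2011) truncate a series.

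Generators of bounded length, or extended one-liners, were introduced by Devroye (1996). Greaves (2026a, 2026b) found them for the gamma, Poisson and binomial families, using three uniforms. Devroye (2026) gave one for log-concave densities with known mode, provided that the density can be evaluated in one step. The densities behind (1) are in general available only as infinite series or integrals.

THE MODEL. Real numbers are stored exactly. An operation is an arithmetic operation, a comparison, a call of $\exp$, $\log$, $\sin$, $\cos$, $\arctan$ or the floor function, or a request for an independent uniform $[0,1]$ random variable. Complex arithmetic, square roots and principal logarithms reduce to these. A generator is *loopless* if it is a finite program without loops or recursion, so that one bound on the number of operations holds for all runs and all inputs. Null sets of values of the uniforms are ignored.

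THEOREM 1. *The twelve-line loopless program of the next section turns one uniform random variable into a random variable distributed as $J^*$.*

THEOREM 2. *For each family in (1), there is a loopless generator that, given any admissible $\alpha$, $\eta$ and $\theta$, returns a random variable with Laplace transform (2). It can be written without the floor function. With the floor function, it can be written so that it consumes exactly one uniform.*

Theorem 2 is a case of Theorem 3 below, which concerns a class of infinitely divisible laws with completely monotone Lévy density. We have found no earlier generator for these families with bounded worst-case cost.

BORROWED IDEAS. Sending rejected mass to a simple component is the acceptance-complement method of Kronmal and Peterson (1981). Greaves (2026b) combined it with random weights obtained from contour integrals, which stand in for gamma normalizing constants. We must estimate the whole density in this way, and the main difficulty is to keep the estimate positive for all arguments and parameters.

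The saddlepoint parametrization goes back to Daniels (1954), and randomly shifted quadrature to Cranley and Patterson (1976). Picking one term of a telescoping sum at random is a standard debiasing device (Rhee and Glynn, 2015). Dyadic decompositions that leave the trailing digits of the output uniform are used by Karney (2016) and Devroye and Gravel (2017).

We also recycle uniforms (Devroye, 1986, section II.3.7). If $[0,1]$ is cut into countably many intervals and $U$ falls in $[u,u')$, then $(U-u)/(u'-u)$ is uniform and independent of the interval. Thus a sequence of discrete choices made by inversion leaves us with a fresh uniform.

## A one-uniform generator for $J^*$

Let $Z=\pi J^*/2$. The two series of Ciesielski and Taylor (1962), as recalled in Devroye (2009), say that the density $\phi$ of $Z$ satisfies

$$
\phi(x)=\sum_{j=0}^\infty(-1)^j(2j+1)e^{-\pi(j+1/2)^2x},\qquad \phi(x)=x^{-3/2}\phi(1/x).
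$$

For $0<y\le1$ and $j,n\ge1$, define

$$
W(y)=\frac4\pi e^{-\pi/(4y^2)},\qquad b_j(y)=(2j+1)e^{-\pi j(j+1)/y^2},
$$

$$
B_n=b_{2n-1}-b_{2n},\qquad \ell_n(y)=y\,\bigl(1-2^nB_n(y)\bigr).
$$

All four functions are given the value $0$ at $y=0$. Put $\Theta=1-\sum_{n\ge1}B_n$ and $Y=\sqrt{\min(Z,1/Z)}$. The substitutions $x=y^2$ and $x=y^{-2}$ give

$$
\mathbf P\{Z<1,\,Y\in dy\}=y\,\Theta(y)\,dW(y),\qquad
\mathbf P\{Z>1,\,Y\in dy\}=\Theta(y)\,dW(y).\tag{3}
$$

LEMMA 1. *On $(0,1]$, we have $0\le W'\le6/5$, $\;0\le2^nB_n'\le1/7$ and $0\le\ell_n'\le1$.*

PROOF. The maximum of $W'(y)=2y^{-3}e^{-\pi/(4y^2)}$ is $2(6/\pi)^{3/2}e^{-3/2}<6/5$. Next,

$$
b_j'(y)=2\pi j(j+1)(2j+1)\,y^{-3}e^{-\pi j(j+1)/y^2}
$$

increases on $(0,1]$, and

$$
\frac{b_{j+1}'(y)}{b_j'(y)}=\frac{(j+2)(2j+3)}{j(2j+1)}\,e^{-2\pi(j+1)/y^2}\le5e^{-4\pi}<\frac12 .
$$

Hence $0\le2^nB_n'\le2^n4^{1-n}b_1'(1)\le24\pi e^{-2\pi}<1/7$. It follows that $0\le2^n(yB_n)'\le2/7$, which gives the last claim. $\square$

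The algorithm selects one pair of terms of the series and one dyadic interval, and then makes a three-way decision.

```
Generate U uniform on [0,1]
n ← ⌈log₂(1/U)⌉,   U ← 2^n U − 1
k ← ⌈log₂(1/U)⌉,   U ← 2^k U − 1
i ← ⌊2^(k−1) U⌋,   U ← 2^(k−1) U − i
δ ← 2^(−k),   m ← (2i+1)δ
w₊ ← W(m+δ) − W(m),   w₋ ← W(m) − W(m−δ)
p ← (ℓ_n(m) − ℓ_n(m−δ)) w₊ / (2δ²)
q ← 2^n (B_n(m+δ) − B_n(m)) w₋ / (2δ²)
If U < p then V ← W(m) + w₊U/p, return 1/(2 log(4/(πV))) and halt
If U < p+q then V ← W(m−δ) + w₋(U−p)/q
           else V ← W(1)(U−p−q)/(1−p−q)
Return (8/π²) log(4/(πV))
```

PROOF OF THEOREM 1. After the fourth line, the triple $(n,k,i)$ has probability $2^{-n}\cdot2\delta^2$, and $U$ is uniform and independent of it. The point $m$ ranges over the odd multiples of $\delta$ in $(0,1)$. By Lemma 1, $0\le p\le3/5$ and $0\le q\le3/35$, so $p+q<1$.

Round a non-dyadic $y\in(0,1)$ down to a multiple of $2^{-k}$, for $k=0,1,2,\dots$, and telescope $\ell_n$ along the resulting sequence. Then round up and telescope $B_n$. This yields

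$$
\ell_n(y)=\sum_{k,i}\bigl(\ell_n(m)-\ell_n(m-\delta)\bigr)\mathbf 1_{\{m<y<m+\delta\}},
$$

$$
B_n(1)-B_n(y)=\sum_{k,i}\bigl(B_n(m+\delta)-B_n(m)\bigr)\mathbf 1_{\{m-\delta<y<m\}} .
$$

All terms are nonnegative.

Write $Y'=W^{-1}(V)$. In the first branch, $Y'$ has conditional law $dW/w_+$ on $(m,m+\delta)$. Summing over $(n,k,i)$, this branch contributes the measure

$$
\sum_n2^{-n}\ell_n(y)\,dW(y)=y\,\Theta(y)\,dW(y).
$$

In the same way, the second branch contributes $(\Theta(y)-\Theta(1))\,dW(y)$. The two measures in (3) have total mass one, so the third branch has probability $\Theta(1)W(1)$ and contributes $\Theta(1)\,dW(y)$.

The output is $(2/\pi)Y'^2$ in the first branch and $(2/\pi)Y'^{-2}$ in the other two. By (3), it is distributed as $J^*$. $\square$

Apart from arithmetic, comparisons and powers of two, a run takes three roundings, three logarithms and at most nine exponentials.

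## Rejection without a loop

For general parameters, we use the following device. It rests on the fact that a rejection loop with known acceptance probability has a known probability of failing $n$ times, and this failure mass can be subtracted from the target beforehand.

The Laplace density with center $u$ and scale $b$ is $e^{-|\sigma-u|/b}/(2b)$.

LEMMA 2. *Let $M\ge2$ and $\Delta>0$. Let $g$ be a given equal mixture of at most four Laplace densities with scales at least $\Delta$. Let $g_0$ be the uniform density on a given interval of length at least $\Delta$. Suppose that $H$ is a continuously differentiable probability density on $\mathbb R\times[0,1]$ with*

$$
\frac{g_0(\sigma)}M\le H(\sigma,t)\le Mg(\sigma),\qquad
\Delta|\partial_\sigma H|+|\partial_tH|\le Mg(\sigma).
$$

*Then the first marginal of $H$ has a loopless generator with $O(M\log M)$ operations and evaluations of $H$. It can be written (a) without the floor function, or (b) with the floor function and one uniform.*

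PROOF. Fix the constants

$$
p=\frac1{12M},\qquad n=\lceil12M\log(2M)\rceil,\qquad \varepsilon=(1-p)^n\le\frac1{2M}\le\frac14 .
$$

In case (b), cut the line into half-open cells of length $\Delta$, with the left endpoint $\sigma_0$ of the given interval as a cut point. Shorten that interval to the largest possible whole number of cells, which at most doubles $g_0$. In both cases, $H^\circ=H-\varepsilon g_0$ is nonnegative and has integral $1-\varepsilon$.

A *trial* is an experiment that either fails or produces a point, the latter with defective density $pH^\circ/(1-\varepsilon)$. It succeeds with probability exactly $p$. Make up to $n$ independent trials and keep the first success. If there is none, draw from $g_0$, with $t$ uniform. The result has density

$$
\frac{1-\varepsilon}p\cdot\frac{pH^\circ}{1-\varepsilon}+\varepsilon g_0=H .
$$

It remains to implement a trial.

(a) Draw $\sigma$ from $g$ and $t$ uniformly. Succeed with probability $pH^\circ(\sigma,t)/((1-\varepsilon)g(\sigma))$, which is less than one.

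(b) Let $\bar g_j$ be the mass of $g$ in the $j$-th cell. Since $\log g$ has Lipschitz constant $1/\Delta$, we have $\Delta g\le3\bar g_j$ on that cell. Therefore

$$
F_j(y,t)=\frac{\Delta\,H^\circ(\sigma_0+(j+y)\Delta,\,t)}{3M\bar g_j},\qquad (y,t)\in[0,1)^2,
$$

takes values in $[0,1]$ and is $1$-Lipschitz for the maximum norm.

For a half-open dyadic square $Q$ with side $2^{-k}$ and lower left corner $u_Q$, put

$$
e_j(Q)=\max\bigl(0,\,F_j(u_Q)-2^{-k}\bigr).
$$

This vanishes for $k=0$. For $k\ge1$, let $Q'$ be the parent of $Q$, and put $d_j(Q)=e_j(Q)-e_j(Q')$. The two corners are within $2^{-k}$ of each other, so $0\le d_j(Q)\le2^{1-k}$. Telescoping gives $F_j=\sum_Qd_j(Q)\mathbf 1_Q$.

Now draw $j$ with probability $\bar g_j$, draw $k\ge1$ with probability $2^{-k}$, and draw $Q$ uniformly among the $4^k$ squares of level $k$. Succeed with probability

$$
\frac{2^kd_j(Q)}{4(1-\varepsilon)}\le\frac23 .
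$$

Success with a given pair $(j,Q)$ has probability $\frac p{1-\varepsilon}\,3M\bar g_j\,d_j(Q)\,|Q|$, where $|Q|$ is the area. So a uniform point of $Q$, mapped to cell $j$, has the required defective density.

All choices in this trial are discrete and are made by inversion in a bounded number of operations. For $j$, we first pick the Laplace component and then invert its distribution function. Hence one recycled uniform drives all the trials. Its final value provides the first coordinate of the point in $Q$, or the draw from $g_0$. The second coordinate is never needed. $\square$

## A class of infinitely divisible laws

Let $\mu$ be a measure on $[0,\infty)$ with $\int(1+t)^{-2}\mu(dt)<\infty$. Let $\psi$ be analytic off $(-\infty,0]$ and real on $(0,\infty)$, with

$$
\psi'(\lambda)=\int\frac{\mu(dt)}{(\lambda+t)^2}.\tag{4}
$$

For $s>0$, let $X_s$ have Laplace transform $\exp(\psi(s)-\psi(s+\lambda))$. This is the driftless infinitely divisible law on $[0,\infty)$ with Lévy density $y\mapsto\int e^{-(s+t)y}\mu(dt)$; see Bondesson (1992) for this class. The laws of the $X_s$ are exponential tilts of one another.

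We assume that the order of magnitude of $\psi'$ is known: for all $s>0$,

$$
h(s)\le s\psi'(s)\le Kh(s),\qquad h(s)=\frac{\beta_-}s+\beta_0+\beta_+s^\gamma,\tag{5}
$$

where $\beta_-,\beta_0,\beta_+\ge0$ and $\beta_0+\beta_+>0$.

THEOREM 3. *Fix $K\ge1$ and $0<\gamma<1$. There is a loopless generator, depending only on $K$ and $\gamma$, that returns $X_\tau$ for every $\tau>0$ and every $\psi$ satisfying (4) and (5). Its input consists of $\tau,\beta_-,\beta_0,\beta_+$ and a subroutine for $\psi,\psi',\psi''$ at complex arguments, a call of which counts as one operation. It can be written without the floor function, or with the floor function and one uniform.*

The proof takes the next three sections. We first check that Theorem 2 follows, with $\tau=\theta+\lambda_0$.

LEMMA 3. *For each family in (1), the function $\psi(\lambda)=-\log L(\lambda-\lambda_0)$ satisfies (4) and (5) with $\gamma=1/2$, $K=700$ and explicit coefficients. Moreover, $\psi,\psi',\psi''$ can be computed in a bounded number of operations.*

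PROOF. For $n\ge0$, let $\lambda_n=(n+1/2)^2\pi^2/2$ in the cosh family and $\lambda_n=(n+1)^2\pi^2/2$ in the sinh family. Euler's products say that $\cosh z$, respectively $\sinh z/z$, equals $\prod(1+\lambda/\lambda_n)$. By logarithmic differentiation, $z\tanh z$, respectively $z\coth z-1$, equals $\sum2\lambda/(\lambda+\lambda_n)$. With $t_n=\lambda_n-\lambda_0$, we get

$$
s\psi'(s)=\alpha S_1+2\eta S_2,\qquad S_1=\sum_{n\ge0}\frac s{s+t_n},\qquad S_2=\sum_{n\ge0}\frac{s\lambda_n}{(s+t_n)^2}.
$$

So (4) holds when $\mu$ is the sum over $n$ of $\alpha$ times Lebesgue measure on $[t_n,\infty)$ and a mass $2\eta\lambda_n$ at $t_n$.

We have $t_0=0$ and $1\le\lambda_0\le5$. For $n\ge1$, we have $4n^2\le t_n\le15n^2$ and $t_n\le\lambda_n\le4t_n/3$. Comparison with $\int_0^\infty s\,du/(s+4u^2)=\pi\sqrt s/4$ gives

$$
S_1\le1+\sqrt s,\qquad S_2\le5\,(1/s+\sqrt s).
$$

The terms with $n=0$ give $S_1\ge1$ and $S_2\ge1/s$, and these bounds are at least $\sqrt s$ when $s\le1$. When $s\ge1$, there are at least $\sqrt s$ integers $n$ in $[\sqrt s,3\sqrt s]$. For them, $4s\le t_n\le135s$, so each contributes at least $1/138$ to either sum. Thus (5) holds with

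$$
h(s)=\frac1{140}\left(\frac{2\eta}s+\alpha+(\alpha+2\eta)\sqrt s\right).
$$

For the tanh family, divide the two Euler products and put $u_j=j(j+2)\pi^2/8$. Then (4) holds with $\mu$ equal to $\alpha$ times Lebesgue measure on $\bigcup_{n\ge0}[u_{2n},u_{2n+1}]$. The gap after each of these intervals is at most $5/3$ times as long as the interval, and $(s+t)^{-2}$ decreases in $t$. Hence $3\alpha/8\le s\psi'(s)\le\alpha$, and we take $h=3\alpha/8$.

Finally, $\psi$ and its derivatives are elementary functions of $\xi=\sqrt{2(\lambda-\lambda_0)}$. For $\lambda\notin(-\infty,\lambda_0]$, we have $\operatorname{Re}\xi>0$, and by analytic continuation the correct branches are

$$
\log\cosh\xi=\xi-\log2+\operatorname{Log}(1+e^{-2\xi}),\qquad
\log\frac{\sinh\xi}\xi=\xi-\operatorname{Log}(2\xi)+\operatorname{Log}(1-e^{-2\xi}).
$$

For $0<\lambda<\lambda_0$, we use the real trigonometric forms, and at $\lambda_0$ their limits. $\square$

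## A contour integral for the density

Replacing $\psi(\lambda)$ by $\psi(\tau\lambda)$ and $h(s)$ by $h(\tau s)$ preserves (4) and (5). The new $X_1$ is distributed as $\tau$ times the old $X_\tau$, so we may assume that $\tau=1$.

From now on, $c$ and $C$ denote positive constants that depend only on $K$ and $\gamma$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

For $\sigma\in\mathbb R$, put

$$
s=e^\sigma,\qquad a=s\psi'(s),\qquad v=-s^2\psi''(s),\qquad A=1+a,\qquad x(\sigma)=A/s .
$$

Since $x'(\sigma)=-(1+v)/s$ and $\psi'(\infty)=0$, the map $x$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. We will generate $\Sigma=x^{-1}(X_1)$ and return $x(\Sigma)$. In this way, no saddlepoint equation has to be solved.

Let $T$ have law $s\,\mu(dt)/(a(s+t)^2)$, and let $\rho=s/(s+T)\in(0,1]$. By (4), $v=2a\,\mathbf E\rho$. Also, for $\zeta\notin(-\infty,-1]$,

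$$
R(\zeta)\stackrel{\rm def}=\frac{\psi'(s+s\zeta)}{\psi'(s)}=\mathbf E\frac1{(1+\rho\zeta)^2},\qquad
P(\zeta)\stackrel{\rm def}=a\zeta+\psi(s)-\psi(s+s\zeta)=a\,\mathbf E\frac{\rho\zeta^2}{1+\rho\zeta}.
$$

We record three facts.

First, let $\kappa=(4K)^{-1/(1-\gamma)}$ and $N=1/\kappa$. Since $h(Ns)\le N^\gamma h(s)$, Jensen's inequality and (5) give

$$
(1+(N-1)\mathbf E\rho)^{-2}\le R(N-1)\le KN^{\gamma-1}=1/4 .
$$

Therefore

$$
\mathbf E\rho\ge\kappa,\qquad 2\kappa a\le v\le2a.\tag{6}
$$

Second, for continuously differentiable $\varphi$ on $[0,1]$, differentiation under the integral gives

$$
\frac d{d\sigma}\bigl(a\,\mathbf E\varphi(\rho)\bigr)=a\,\mathbf E\bigl\{(1-2\rho)\varphi(\rho)+\rho(1-\rho)\varphi'(\rho)\bigr\}.\tag{7}
$$

In particular, $|da/d\sigma|\le a$ and $|dv/d\sigma|\le2v$.

Third, if $\zeta=re^{i\vartheta}$ with $\pi/2\le|\vartheta|\le2\pi/3$, then

$$
|1+\rho\zeta|^2\ge\frac34,\qquad
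\operatorname{Re}\frac{\zeta^2}{1+\rho\zeta}=\frac{r^2\cos2\vartheta+\rho r^3\cos\vartheta}{|1+\rho\zeta|^2}\le0.\tag{8}
$$

For $\vartheta=2\pi/3$, this real part is at most $-r^2/(2(1+r))$, because $|1+\rho\zeta|\le1+\rho r$.

Put $\omega=e^{2\pi i/3}$. For $u\ge0$, define

$$
\chi(\sigma,u)=R(\zeta)\,e^{\zeta+P(\zeta)},\qquad \zeta=\omega u/\sqrt A .
$$

For $0\le t<1$, define

$$
G(\sigma,t)=\frac{(1+u)^2}\pi\operatorname{Im}\bigl(\omega\chi(\sigma,u)\bigr),\qquad u=\frac t{1-t},
$$

and set $G(\sigma,1)=0$. Finally, let

$$
I(\sigma)=\int_0^1G(\sigma,t)\,dt,\qquad D(\sigma)=\psi(s)-\psi(1)-(s-1)x(\sigma),\qquad w(\sigma)=\frac{a(1+v)}{A^{3/2}}\,e^{-D(\sigma)} .
$$

One value of $G$ or $w$ costs a bounded number of operations.

LEMMA 4. *The random variable $\Sigma$ is well defined and has density $wI$.*

PROOF. Let $Y=sX_s$, which has mean $a$ and Laplace transform $e^{P(\zeta)-a\zeta}$. Differentiating, we see that the size-biased law $y\,\mathbf P\{Y\in dy\}/a$ has Laplace transform $R(\zeta)e^{P(\zeta)-a\zeta}$. It is therefore the law of

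$$
Y^\#=Y+\rho\Gamma,
$$

where $\Gamma$ is gamma $(2)$ and $Y,\rho,\Gamma$ are independent. We claim that on $(a,\infty)$, $Y^\#$ has the continuous density

$$
f^\#(y)=\frac1\pi\operatorname{Im}\int_0^\infty\omega R(\omega r)\,e^{(y-a)\omega r+P(\omega r)}\,dr.\tag{9}
$$

To see this, add to $Y^\#$ an independent copy of $\epsilon\Gamma$. The transform is multiplied by $(1+\epsilon\zeta)^{-2}$, so Fourier inversion along the imaginary axis converges absolutely. For $y>a$, by (8), the integrand is $O(|\zeta|^{-2})$ in the sectors $\pi/2\le|\arg\zeta|\le2\pi/3$. We may thus turn the two half-axes onto the rays through $\omega$ and $\bar\omega$.

On these rays, the integrand is bounded by $2e^{-(y-a)r/2}$, uniformly in $\epsilon$. As $\epsilon\to0$, the densities converge to (9) uniformly on compact subsets of $(a,\infty)$, while the laws converge weakly. This proves the claim.

It follows that $X_s$, and hence its tilt $X_1$, has a continuous density on $(\psi'(s),\infty)$. Letting $s\to\infty$ shows that $X_1$ has a continuous density $f$ on $(0,\infty)$. There is no atom at zero, since (5) forces $\psi(\infty)=\infty$.

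The density of $Y$ at $A$ is $e^{D}f(x(\sigma))/s$. Thus the density of $\Sigma$ is

$$
f(x(\sigma))\,\frac{1+v}s=e^{-D}\,\frac{a(1+v)}A\,f^\#(A).
$$

A change of variables in (9) shows that $\sqrt A\,f^\#(A)=I(\sigma)$. $\square$

LEMMA 5. *The function $G$ is continuously differentiable on $\mathbb R\times[0,1]$, and*

$$
|G|+|\partial_\sigma G|+|\partial_tG|\le C,\qquad I\ge c .
$$

PROOF. Let $\zeta=\omega r$ with $r=u/\sqrt A\le u$. By (6) and the bound following (8),

$$
\operatorname{Re}(\zeta+P)\le-\frac r2-\frac{\kappa ar^2}{2(1+r)}\le-\frac{\kappa Ar^2}{2(1+r)}\le-\frac{\kappa u^2}{2(1+u)}.\tag{10}
$$

By (8), both $1/(1+\rho\zeta)$ and $\rho\zeta/(1+\rho\zeta)$ are bounded. Regard $R$ and $P$ as functions of the two variables $\sigma$ and $\zeta$. Using (7) and $\partial_\zeta P=a(1-R)$, we obtain

$$
|R|+|\partial_\zeta R|+|\partial_\sigma R|\le C,\qquad |R-1|\le Cr,\qquad |\partial_\zeta P|\le Car,\qquad |\partial_\sigma P|\le Car^2 .
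$$

Also, $ar^2\le u^2$, $|\partial\zeta/\partial\sigma|\le r/2$ and $|\partial\zeta/\partial u|=A^{-1/2}$. The chain rule and (10) give

$$
|\chi|+|\partial_\sigma\chi|+|\partial_u\chi|\le C(1+u)^2\,|e^{\zeta+P}|\le Ce^{-cu}.
$$

Since $du/dt=(1+u)^2$, the claims about $G$ follow.

For the lower bound, suppose first that $a\ge1$. Put $b=v/(2A)$, which lies in $[\kappa/2,1]$. Then

$$
|\zeta+P-b\omega^2u^2|\le r+Car^3\le C(u+u^3)/\sqrt A,\qquad \operatorname{Re}(b\omega^2u^2)\le-\kappa u^2/4 .
$$

We combine these bounds with (10), with $|R-1|\le Cr$, and with the inequality $|e^\xi-e^{\xi'}|\le|\xi-\xi'|\max(|e^\xi|,|e^{\xi'}|)$. The result is

$$
|\chi-e^{b\omega^2u^2}|\le CA^{-1/2}e^{-cu}.
$$

Turning the ray to the imaginary axis gives $\int_0^\infty\omega e^{b\omega^2u^2}du=\frac i2\sqrt{\pi/b}$. So $I\ge1/(2\sqrt\pi)-C/\sqrt A$. This is at least $1/4$ when $A\ge A_0$, for a constant $A_0\ge2$ that depends only on $K$ and $\gamma$.

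Now let $A\le A_0$. By Markov's inequality, $\mathbf P\{Y\le a+1/2\}\ge1/(2A_0)$. By (6) and $\rho\le1$, we have $\mathbf P\{\rho\ge\kappa/2\}\ge\kappa/2$. On the intersection of these independent events, the conditional density of $Y^\#$ at any $y\in[A,A+1]$ is

$$
\frac{y-Y}{\rho^2}\,e^{-(y-Y)/\rho}\ge\frac12\,e^{-2(A_0+1)/\kappa}.
$$

Hence $f^\#\ge c$ almost everywhere on $[A,A+1]$. By continuity, $I\ge f^\#(A)\ge c$. $\square$

## Bounding curves

The function $w$ is explicit, and we now squeeze it between densities of the kind required in Lemma 2. Put

$$
\beta=\beta_-+\beta_0+\beta_+,\qquad \Delta=\min(1,\beta^{-1/2}),\qquad b_0=\min(1,\beta_0),\qquad \sigma_+=\gamma^{-1}\log(1/\beta_+),
$$

with $1/0=\infty$. For a constant $c_0\in(0,1]$, let $g$ be the equal mixture of the Laplace densities with centers and scales

$$
(0,\Delta),\qquad(0,1),\qquad\bigl(0,\,1/(c_0b_0)\bigr),\qquad(\sigma_+,\,1/\gamma).
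$$

The third is omitted if $\beta_0=0$, and the fourth if $\beta_+=0$. Let $g_0$ be the uniform density on

$$
\begin{cases}
[0,\Delta] & \text{if }\beta\ge1,\\
[0,1/\beta_0] & \text{if }\beta<1\text{ and }1/\beta_0\le\sigma_+,\\
[\sigma_+,\sigma_++1] & \text{otherwise.}
\end{cases}
$$

This interval is bounded because $\beta_0+\beta_+>0$. Its length and all the scales are at least $\Delta$.

LEMMA 6. *For a suitable $c_0$ depending only on $K$ and $\gamma$, we have $w\ge c\,g_0$ and $w+\Delta|w'|\le Cg$.*

PROOF. We have $D(0)=0$ and $D'=(1-e^{-\sigma})v-e^{-\sigma}$. Thus

$$
D=e^{-\sigma}-1+D_0,\qquad D_0(\sigma)=\int_0^\sigma(1-e^{-\xi})\,v(\xi)\,d\xi\ge0 .
$$

By (6) and (7),

$$
w\asymp aA^{-1/2}e^{-D},\qquad |w'|\le(C+|D'|)\,w .
$$

*The center.* For $|\sigma|\le1$, we have $a\asymp v\asymp\beta$ and $D_0\asymp\beta\sigma^2$. Treating $\beta\ge1$ and $\beta<1$ separately, we find

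$$
aA^{-1/2}\le C/\Delta,\qquad \Delta|D'|\le C(1+|\sigma|/\Delta),\qquad D\ge c\,\sigma^2/\Delta^2-C .
$$

Hence $w+\Delta|w'|\le C\Delta^{-1}e^{-|\sigma|/\Delta}$.

*The tails.* Let $|\sigma|\ge1$, and put $S=2+D=1+e^{-\sigma}+D_0$. Since $D_0$ increases away from zero on both sides, $S\ge c\beta$. Keep only the half unit next to $\sigma$ in the integral for $D_0$, and use (6) and $|da/d\sigma|\le a$. This gives $S\ge ca$. As $e^{-\sigma}\le S$, we obtain $|D'|\le CS^2$, and so

$$
w+\Delta|w'|\le CaS^2e^{-S}\le Ca\,e^{-S/2}.
$$

For $\sigma\le-1$, this is at most $C/S\le Ce^{-|\sigma|}$.

For $\sigma\ge1$, we bound $a$ by $Kh(e^\sigma)$ and treat the three terms of $h$ in turn. Since $S\ge c\beta$,

$$
\beta_-e^{-\sigma}e^{-S/2}\le Ce^{-\sigma}.
$$

Since $v\ge c\beta_0$ everywhere, $S\ge c\beta_0\sigma$. For $c_0$ small enough, it follows that

$$
\beta_0e^{-S/2}\le Cb_0e^{-c_0b_0\sigma}.
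$$

(If $\beta_0>1$, half of the exponent absorbs the factor $\beta_0$.) Finally, put $y=\beta_+e^{\gamma\sigma}$. Then $S\ge ca\ge cy$, so

$$
ye^{-S/2}\le C\min(y,1/y)=Ce^{-\gamma|\sigma-\sigma_+|}.
$$

Each of these bounds is at most a constant times a component of $g$.

*The lower bound.* If $\beta\ge1$, then on $[0,\Delta]$ we have $D\le D_0\le C$, and so $w\ge c\sqrt\beta=c/\Delta$. If $\beta<1$, then for $\sigma\ge0$, (5) and (6) give

$$
a+D\le C\bigl(1+\beta_0\sigma+\beta_+e^{\gamma\sigma}\bigr).
$$

The right side is bounded by a constant on the support of $g_0$, so $w\ge ca$ there. In the second case of the definition of $g_0$, we have $a\ge\beta_0$. In the third, $a\ge\beta_+e^{\gamma\sigma}\ge1$. In both cases, $w\ge cg_0$. $\square$

## A generator for the whole class

Although $wI$ is the density of $\Sigma$, the function $wG$ changes sign, so it cannot be used in an acceptance test. Averaging over a fixed number of equally spaced nodes repairs this.

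PROOF OF THEOREM 3. For an integer $m\ge1$, let

$$
\bar G(\sigma,t)=\frac1m\sum_{j=0}^{m-1}G\left(\sigma,\frac{j+t}m\right),\qquad H(\sigma,t)=w(\sigma)\,\bar G(\sigma,t).
$$

Then $\int_0^1\bar G\,dt=I$ exactly. By Lemma 5, $|\partial_t\bar G|\le C/m$, and so $|\bar G-I|\le C/m$. Since $I\ge c$, we can fix $m$, depending only on $K$ and $\gamma$, such that $\bar G\ge c/2$ everywhere.

By Lemma 4, $H$ is now a probability density whose first marginal is the law of $\Sigma$. By Lemmas 5 and 6,

$$
c\,g_0\le H\le Cg,\qquad \Delta|\partial_\sigma H|+|\partial_tH|\le C(w+\Delta|w'|)\le Cg .
$$

So Lemma 2 applies, with an integer $M$ that depends only on $K$ and $\gamma$. Setting up $g$ and $g_0$ takes a bounded number of operations, and each value of $H$ takes $O(m)$. The generator is as follows.

```
Replace ψ(λ) by ψ(τλ), β₋ by β₋/τ, and β₊ by β₊ τ^γ
Compute Δ and the parameters of g and g₀
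Generate Σ by Lemma 2, applied to H
Return x(Σ)/τ
```

It uses $O(mM\log M)$ operations on every run. $\square$

By Lemma 3, this also proves Theorem 2.

## Further related distributions

The Pólya-gamma law with shape $\alpha>0$ and parameter $y\in\mathbb R$ is that of $X/4$, where $X$ is in the cosh family with $\eta=0$ and $\theta=y^2/8$ (Polson, Scott and Windle, 2013). It thus has a loopless one-uniform generator for all parameters.

The same holds for the Kolmogorov–Smirnov and theta laws, for which rejection algorithms are given in Devroye (1981, 1997). They are the laws of $(\pi/2)\sqrt X$ and $\pi\sqrt{X/2}$, where $X$ is in the sinh family with $\eta=\theta=0$, and $\alpha=1$ and $\alpha=2$ respectively (see Devroye, 2009).

REMARK: THE STOCHASTIC AREA. Condition planar Brownian motion, started at the origin, to be at a point $y$ at time one. By the formula of Lévy (1951), $\int_0^1(B_1\,dB_2-B_2\,dB_1)$ is then distributed as $\sqrt X$ times an independent standard normal. Here $X$ is in the sinh family with $\alpha=1$, $\eta=|y|^2/2$ and $\theta=0$. So the area can be generated at a worst-case cost that does not depend on $y$.

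REMARK: INTEGRATED VARIANCE. Let

$$
dV=k(\bar v-V)\,dt+\varsigma\sqrt V\,dB,\qquad k,\bar v,\varsigma,V_0>0 .
$$

Put $d=2k\bar v/\varsigma^2$ and $q=\varsigma^2(1-e^{-kt})/(2k)$. Then $V_t$ is $q$ times a gamma $(d+N)$ random variable, where $N$ is Poisson with mean $V_0e^{-kt}/q$.

Given $N$ and $V_t$, the integral $\int_0^tV_u\,du$ is distributed as $\varsigma^2t^2X/4$, where $X$ is in the sinh family with

$$
\alpha=d+2N,\qquad \eta=\frac{2(V_0+V_t)}{\varsigma^2t},\qquad \theta=\frac{k^2t^2}8 .
$$

This is the decomposition of Glasserman and Kim (2011), in the Poisson form of Choi and Kwok (2024). Combining Theorem 2 with the Poisson and gamma generators of Greaves (2026b), we get an exact loopless generator for the pair $(V_t,\int_0^tV_u\,du)$, with one cost bound for all parameters and time steps.

REMARK: THE CONSTANTS. The integers $m$ and $M$ and the constant $c_0$ can be read off from the proofs, but the lower bound in Lemma 5 is crude, and the resulting program is far too long to be useful. Finding a short program for general $\alpha$ remains open. For $J^*$, we improve on Devroye (2009) in worst-case time and in the number of uniforms, and make no claim about average speed. None of our bounds concerns bit complexity or rounding errors.
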